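# Archive Capacity: How Many Behaviors Can $k$ Descriptors Hold?

Claude

*Autonomous unpublished manuscript*

## Abstract

Quality-Diversity (QD) algorithms keep the best policy found for each value of a behavior descriptor. AutoQD (Hedayatian & Nikolaidis, 2025) obtains this descriptor by projecting an embedding of the occupancy measure to $k$ dimensions, but evaluates diversity on unprojected embeddings. We ask how large that diversity can become as the grid is refined and the optimizer improves. For a fixed projection it can be exponential in the squared Gaussian width $w^2$ of the embeddings, even when $k=1$. We prove that a small Gaussian perturbation of the projection rules this out in every Markov Decision Process. The expected effective number of suboptimal elites at resolution $\varepsilon\le w$ is then $O((w/\varepsilon)^k\sqrt L)$, where $L$ is the logarithmic range of their regrets, and it is $O((w/\varepsilon)^{k+1})$ for every reward. Neither bound depends on the grid or the embedding dimension. The first is attained up to a constant, and the exponent of the second is optimal. We deduce a ceiling on the Vendi Score of an archive and an improved smoothed bound on the number of supported solutions in multiobjective binary optimization.

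## 1 Introduction

QD optimization returns a collection of good solutions that behave differently from one another (Mouret & Clune, 2015). It divides a descriptor space into cells and keeps an *elite*, the best solution, in each. The number of cells grows exponentially with the dimension of the descriptor, so this dimension is usually small.

AutoQD separates the descriptor from the behavior it describes. The behavior of a policy is a vector $\psi^\pi\in\mathbb R^D$, and distances between such vectors are Maximum Mean Discrepancies (MMD) between occupancy measures. The descriptor is a projection of $\psi^\pi$ to $\mathbb R^k$, with $k=4$ and $D=100$ in the reported experiments. This separation raises a question: **how many different behaviors can the elites of a $k$-dimensional descriptor exhibit?**

Counting dimensions does not settle it. The elites typically form a $k$-dimensional surface in $\mathbb R^D$, but the reward chooses the other $D-k$ coordinates. The surface can be so crumpled that it passes through every deterministic policy.

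We show that such crumpling is fragile. Both the descriptor and the return are linear in the occupancy measure, so each suboptimal elite maximizes a linear function over one member of a nested family of convex sets. After a small perturbation of the descriptor, all these maximizers together contain only polynomially many distinguishable behaviors.

Our contributions are:
(1) A bound on the capacity of an archive that holds for every MDP, reward and grid (Theorem 1).
(2) Bounds on the number of separated elites and on the Vendi Score (Corollary 1).
(3) Examples showing that the dependence on resolution, width, regret range, noise and optimization error is sharp, up to constants or logarithms (Theorem 2).
(4) A reduction of the exponent, from $k$ to $(k+1)/2$, in the smoothed bound for supported solutions of binary multiobjective problems (Corollary 2).

## 2 Background

### 2.1 Markov decision processes and policy embeddings

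Consider a discounted MDP with Borel state and action spaces, a fixed initial distribution and bounded rewards. A stationary stochastic policy $\pi$ has an occupancy measure $\rho^\pi$, a return $J(\pi)$ that is linear in $\rho^\pi$, and a *regret* $\mathrm{reg}(\pi)=\sup_{\pi'}J(\pi')-J(\pi)$. The occupancy measures form a convex set (Piunovskiy, 1997). Our upper bound uses no other property of MDPs.

For a bounded measurable feature map $\phi$ with values in $\mathbb R^D$, the *policy embedding* is $\psi^\pi=\mathbb E_{\rho^\pi}[\phi]$. Then $\|\psi^\pi-\psi^{\pi'}\|$ is exactly the MMD for the kernel $\langle\phi(\cdot),\phi(\cdot)\rangle$. AutoQD uses random Fourier features (Rahimi & Recht, 2007) of the state-action vector $v\in\mathbb R^d$:

$$\phi(v)=\sqrt{2/D}\,\big[\cos(\langle\xi_i,v\rangle+b_i)\big]_{i=1}^D,\qquad \xi_i\sim\mathcal N(0,\sigma^{-2}I),\quad b_i\sim\mathcal U(0,2\pi).\tag{1}$$

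We measure the size of the set of behaviors by its *Gaussian width*

$$w=\mathbb E_{g\sim\mathcal N(0,I)}\sup_\pi\langle g,\psi^\pi\rangle,$$

which we assume is positive. If the state-action vectors lie in a ball of radius $r$, the features in Eq. 1 give $\mathbb E[w^2]\le 2dr^2/\sigma^2$ for every $D$ (Appendix B).

### 2.2 Quality-Diversity optimization

The descriptor of $\pi$ is $\mathbf A\psi^\pi+\mathbf b$, where $\mathbf A\in\mathbb R^{k\times D}$. For $\alpha\ge0$, we call $\pi$ an *$\alpha$-elite* if

$$\mathrm{reg}(\pi)\le(1+\alpha)\,\mathrm{reg}(\pi')\quad\text{whenever }\mathbf A\psi^{\pi'}=\mathbf A\psi^\pi .$$

A $0$-elite is simply an *elite*. A policy whose regret is within a factor $1+\alpha$ of the best in its cell is an $\alpha$-elite, whatever the cells are. Statements about $\alpha$-elites therefore cover all grids, offsets and rescalings of the axes at once.

### 2.3 Diversity of a population

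Given embeddings $x_1,\dots,x_n$ and a resolution $\varepsilon>0$, let $K_{ij}=\exp(-\|x_i-x_j\|^2/\varepsilon^2)$. This is the form of similarity matrix used to evaluate AutoQD. The Vendi Score $\mathrm{VS}_\varepsilon$ is the exponential of the entropy of the eigenvalues of $K/n$ (Friedman & Dieng, 2023). We mainly use a simpler effective population size,

$$\mathrm{Div}_\varepsilon=\sum_{i=1}^n\omega_i,\qquad \omega_i=\Big(\sum_{j=1}^nK_{ij}\Big)^{-1}.$$

This is the order-zero diversity of Leinster & Cobbold (2012), studied under the name *spread* by Willerton (2012). Near-duplicates share one unit of weight, and well-separated behaviors contribute about one unit each.

## 3 Method

### 3.1 The capacity of an archive

Fix $0\le t_0<t_1<\infty$ and put $L=1+\log(t_1/t_0)$, with $L=\infty$ if $t_0=0$. The *capacity* $\mathrm{Cap}_\varepsilon$ is the supremum of $\mathrm{Div}_\varepsilon$ over all finite populations of $\alpha$-elites with regrets in $(t_0,t_1]$. Taking $t_0=0$ and $t_1$ large excludes only the globally optimal policies. These must be excluded, since a constant reward makes every policy optimal.

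We follow the approach of smoothed analysis (Spielman & Teng, 2004). Let $\mathbf A_0$ be arbitrary, for example the output of AutoQD's PCA step, and set

$$\mathbf A=\mathbf A_0+\eta\mathbf G,$$

where $\mathbf G$ has fresh independent standard Gaussian entries. Let $W$ be the largest range of a coordinate of $\mathbf A_0\psi^\pi$ over all policies, and define

$$\Lambda=\max\Big\{1,\ \frac{\sqrt{w^2+wW/\eta}}{\varepsilon}\Big\}.$$

A coordinate of the perturbation has expected range $2\eta w$. If this is any fixed fraction of $W$, or if $\mathbf A_0=0$, then $\Lambda=O(1+w/\varepsilon)$.

**Theorem 1 (Archive capacity).** *There is an absolute constant $C\ge e^2$ such that, for every MDP, feature map, matrix $\mathbf A_0$, noise level $\eta>0$ and tolerance $0\le\alpha\le\Lambda^{-2}$,*

$$\mathbb E_{\mathbf G}[\mathrm{Cap}_\varepsilon]\ \le\ Q:=(C\Lambda)^k\min\{\sqrt L,\ \Lambda\}.$$

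Appendix A contains the proof. Each descriptor contributes one factor of $\Lambda$. The reward contributes at most one more, and it can do so only by spreading the regrets over about $\Lambda^2$ orders of magnitude. The supremum is inside the expectation, so the population may be chosen after seeing $\mathbf G$.

The proof compares each elite with a short list of maximizers of regularized objectives. Regularization makes discretization errors quadratic, so the direction supporting an elite is needed only to precision $1/\Lambda$. This gives about $\Lambda^{k-1}$ directions. Concavity reduces the relevant regret levels to about $\Lambda\min\{\sqrt L,\Lambda\}$. The list is built without looking at one row of $\mathbf G$, and a Gaussian change of variables in that row converts its length into a bound on diversity.

### 3.2 Separated elites and the Vendi Score

Let $P_\varepsilon$ be the largest number of elites with regrets in $(t_0,t_1]$ whose embeddings are pairwise at least $\varepsilon$ apart.

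**Corollary 1.** *Let $\alpha=0$. For every real $n\ge3$,*

$$\Pr[P_\varepsilon\ge n]\le \frac{2Q(\log n)^{(k+1)/2}}{n}.\tag{2}$$

*Moreover, with the supremum over all finite populations of these elites,*

$$\mathbb E\big[\sup\log\mathrm{VS}_\varepsilon\big]\le\log Q+O(k\log\log Q).$$

The proof is in Appendix B. For fixed $k$, the Vendi Score is thus at most $\Lambda^{k+1+o(1)}$ in geometric mean, however fine the grid. Likewise, with high probability, $\Lambda^{k+1+o(1)}$ of the elites approximate all the others to within $\varepsilon$ in MMD. This agrees qualitatively with the ablations of Hedayatian & Nikolaidis (2025), in which diversity grew with $k$ and was insensitive to $D$.

## 4 Examples

### 4.1 Baselines

Three bounds on the number of $\varepsilon$-separated policies in an archive are available without Theorem 1. They are the number of cells, the volume bound $O(1+w/\varepsilon)^D$, and Sudakov's bound $\exp(O(w^2/\varepsilon^2))$ (Vershynin, 2018). The first diverges as the grid is refined, and the other two are exponential.

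### 4.2 Main results: matching lower bounds

**Theorem 2 (Sharpness).** *Fix $k$, and let $c>0$ and all implicit constants depend only on $k$. There are one-state MDPs, with features of the form in Eq. 1, for which each of the following lower bounds holds with probability at least $1/40$ over $\mathbf G$.*

*(a) For large $N$, any $L\in[5,1+\log N]$ and any $\varepsilon\le c/\sqrt{\log\log N}$, an instance with $\mathbf A_0=0$ and $w^2\asymp\log N$ has*
$$\mathrm{Cap}_\varepsilon\ge c\,\Lambda^k\sqrt L .$$

*(b) For large $m$, any $0\le\eta\le c/(m^2\sqrt{\log m})$ and any $\varepsilon\le c/\sqrt{\log m}$, an instance with $W=1$, $L=O(1)$ and $w^2\asymp\log m$ has*
$$\mathrm{Cap}_\varepsilon\ge c\,(m/\varepsilon)^k .$$

*(c) For $k=1$, there are instances with $\mathbf A_0=0$, $L\le2$, $\Lambda\to\infty$ and $\alpha\asymp(\log\Lambda)^4/\Lambda^2$ that have $\mathrm{Cap}_\varepsilon\ge\Lambda^{c\log\Lambda}$.*

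*In (a) and (b) we have $\alpha=0$, and the same lower bounds hold for the largest Vendi Score.*

Appendix C gives the constructions. Part (a) matches Theorem 1 up to a constant throughout its range. With the largest allowed $L$ and $\varepsilon$, it gives capacity $c\Lambda^{k+1}/\sqrt{\log\Lambda}$, so the exponent $k+1$ is optimal. This extremal instance is just a bandit with equally spaced rewards.

At its largest $\eta$, part (b) gives $c\Lambda^k/(\log(1/\eta))^{k/2}$. Hence the factor $\eta^{-k/2}$ for bounded $L$ is optimal up to logarithms. At $\eta=0$ and $\varepsilon\asymp1/w$ it gives $\exp(\Omega(w^2))$, so the perturbation is necessary. Part (c) shows that the tolerance $\Lambda^{-2}$ is also optimal up to logarithms.

### 4.3 Application: smoothed multiobjective optimization

Let $S\subseteq\{0,1\}^n$, and let $J:S\to\mathbb R$ be any function with a unique maximizer. Call $x\in S$ *supported* if it maximizes $J(x)+\langle\lambda,\mathbf Ax\rangle$ for some $\lambda\in\mathbb R^k$. These are the solutions reachable by weighted sums of the $k+1$ objectives.

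**Corollary 2.** *Suppose $\mathbf A_0$ has entries in $[-1,1]$, $0<\eta\le1$ and $0<\delta<1$. With probability at least $1-\delta$, the number of supported solutions is*

$$O_k\Big(\frac1\delta\Big(\frac{n^2}{\eta}\log\frac{2n}{\eta\delta}\Big)^{(k+1)/2}\Big).$$

*Proof.* Take the one-state MDP with action set $S$, returns $J$ and features $\phi(x)=x$. Supported solutions are elites, and distinct ones are at distance at least $1$. Since $w,W\le n$, the choice $\varepsilon=1$ gives $\Lambda^2\le2n^2/\eta$. Apply Eq. 2 with $t_0=0$. ∎

The best earlier bound we know is inherited from the expected number of Pareto optima. Brunsch & Röglin (2015) bound that number by $O((n^2\varphi)^k)$ for coefficients with quasiconcave densities at most $\varphi$ on $[-1,1]$, where $\varphi$ plays the role of $1/\eta$. Their theorem covers more solutions and other noise distributions. For supported solutions under Gaussian noise, Corollary 2 lowers the exponent for every $k\ge2$.

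## 5 Related work

**Quality-Diversity methods.** Vassiliades & Mouret (2018) observed empirically that elites concentrate in a small region of parameter space. Tjanaka et al. (2026) develop QD optimization for high-dimensional descriptors. We are not aware of an earlier bound on the behavioral diversity of elites beyond the general ones in Sec. 4.1.

**Shadows of polytopes.** Kelner & Spielman (2006) count the edges of a planar shadow through its perimeter. Black & Criado (2024) apply this idea to random shadows of a fixed polytope, with bounds that depend on its shortest edge. Bach et al. (2025) use mean width to analyze the simplex method. Kelner & Nikolova (2007) bound the vertices of perturbed $k$-dimensional shadows of integral polytopes by a polynomial in the ambient dimension. Theorem 1 instead counts points at a given resolution. It applies to arbitrary convex sets, has no dependence on the ambient dimension, and leaves one objective unperturbed.

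**Smoothed Pareto sets.** Beier et al. (2007) proved the bound $O(n^2\varphi)$ for one perturbed objective. Moitra & O'Donnell (2011) and Brunsch & Röglin (2015) obtained the exponent $2k$ in $n$ for $k$ perturbed objectives. These arguments rely on integer coordinates, which policy embeddings do not have.

**Gaussian shifts of normal cones.** Adding a maximizer to its normal vector is Minty's (1962) parametrization. Its combination with a Gaussian density underlies the Wills functional (Vitale, 1996). The closest use of this device that we know is by Friedlander (2026), who bounds the stability radius of a single perturbed optimum through Gaussian width. We use it to control all maximizers in a $k$-parameter family. The proof of Theorem 2(a) adapts the classical count of vertices of a Gaussian polytope (Raynaud, 1970).

## 6 Conclusion

We determined how diverse the elites of a perturbed, occupancy-based descriptor can be. With $k$ descriptors, the worst-case capacity grows with exponent $k$ over a bounded range of regrets, and with exponent $k+1$ over all regrets. Refining the grid or adding features does not raise these exponents.

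**Limitations.** The constant $C$ from our proof is very large, so Theorem 1 is a scaling law and gives no numerical prediction for current benchmarks. It concerns exact embeddings, with distances measured in the feature space where the noise is applied. It also compares elites with all stochastic policies, or with any class whose occupancy measures form a convex set. An optimizer restricted to deterministic networks may not find such elites. The noise is an addition to AutoQD, although Theorem 2(b) shows that no bound for all matrices holds without it.

**Future Work.** When $\sqrt L\ge\Lambda$, our upper and lower bounds differ by a factor $\sqrt{\log\Lambda}$. It is also open whether repeated PCA updates move the descriptor toward matrices of high capacity.

## A Proof of Theorem 1

The proof has four steps.

1. We normalize the problem and record a Gaussian moment bound.
2. We prove three elementary lemmas.
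3. We build a short list of embeddings, independent of one row of $\mathbf G$, that contains a witness for each elite.
4. We integrate over that row.

We bound $\mathrm{Cap}_\varepsilon$ by a measurable function of $\mathbf G$, so expectations of suprema may be read as outer expectations.

### A.1 Normalization

$\mathrm{Div}_\varepsilon$ can only increase when $\varepsilon$ decreases, so we may assume $\varepsilon^2\le w^2+wW/\eta$. Put $B=1+W/(\eta w)$. Dividing $\phi$ and $\varepsilon$ by $w$, and $\mathbf A$ by $\eta$, changes neither the elites nor their diversity. After this rescaling,

$$w=1,\qquad\Lambda^2=B/\varepsilon^2\ge1 .$$

The rows of $\mathbf A$ are now $A_j=a_j+g_j$, where the $g_j$ are independent standard Gaussian vectors and each $\langle a_j,\psi^\pi\rangle$ has range at most $B$.

Let $\mathcal K$ be the closure of the set of pairs $(\psi^\pi,\mathrm{reg}(\pi))$. It is compact and convex, and it contains a point of regret $0$. Translate the embeddings so that $(0,0)\in\mathcal K$, and define

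$$\mathcal K_s=\{x:(x,t)\in\mathcal K\text{ for some }t\le s\},\qquad h(y)=\max_{(x,t)\in\mathcal K}\langle y,x\rangle\ge0 .$$

For standard Gaussian $g$ and $(x,t)\in\mathcal K$,

$$1=\mathbb E\,h(g)\ge\mathbb E\max\{0,\langle g,x\rangle\}=\|x\|/\sqrt{2\pi}.$$

Thus $h$ is $\sqrt{2\pi}$-Lipschitz. A $\beta$-Lipschitz function $U$ of $g$ satisfies $\mathbb Ee^{\lambda(U-\mathbb EU)}\le e^{\lambda^2\beta^2/2}$ (Boucheron et al., 2013, Theorem 5.5). Therefore

$$\mathbb E\,e^{\lambda h(g)}\le e^{\lambda+\pi\lambda^2}\qquad(\lambda\ge0).\tag{3}$$

### A.2 Three lemmas

**Lemma 1.** *Let an $\alpha$-elite have embedding $x$ and regret $t>0$. There is $u\in\mathbb R^k$ with $\|u\|_\infty=1$ such that $\langle\mathbf A^\top u,x'-x\rangle\le0$ for all $x'\in\mathcal K_{t/(1+\alpha)}$.*

*Proof.* The set $\{\mathbf A\psi^{\pi'}:\mathrm{reg}(\pi')<t/(1+\alpha)\}$ is nonempty and convex, and it does not contain $\mathbf Ax$. Separation in $\mathbb R^k$ gives $u\ne0$ for which the inequality holds for these policies. If $x'\in\mathcal K_{t/(1+\alpha)}$ and $0<\lambda<1$, then $\lambda x'$ is a limit of embeddings of such policies. Let $\lambda\to1$ and normalize $u$. ∎

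**Lemma 2.** *Let $R>0$, and let $F:[0,\infty)\to[0,R]$ be continuous, concave and nondecreasing. There is a set $T\subset[0,t_1]$ of at most $5\Lambda\min\{\sqrt L,\Lambda\}$ nodes such that every $s\in[t_0/2,t_1]$ is the mean of a $T$-valued random variable $\tau$ with*

$$\mathbb E\,F(\tau)\ge F(s)-R/\Lambda^2 .$$

*Proof.* Let $m=\lceil\Lambda\min\{\sqrt L,\Lambda\}\rceil$, and let $\nu=-F''$, a nonnegative measure on $(0,\infty)$. The intercept $\Phi(s)=F(s)-sF'_+(s)$ of the right tangent takes values in $[0,R]$ and satisfies $d\Phi(s)=s\,\nu(ds)$. Take as nodes:

- $0$ and $t_1$;
- $\min\{t_1,\inf\{s>0:\Phi(s)\ge iR/m\}\}$ for $1\le i<m$;
- if $t_0>0$, also $t_1e^{-iL/m}$ for $1\le i\le m$.

There are at most $2m+1$ nodes, which is within the stated bound. If $s$ is a node, take $\tau=s$. Otherwise let $a<s<b$ be the neighboring nodes, and let $\tau\in\{a,b\}$ have mean $s$. On $(a,b)$ the function $\Phi$ varies by at most $R/m$, so

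$$F(s)-\mathbb EF(\tau)=\int_{(a,b)}\frac{(\min\{s,r\}-a)(b-\max\{s,r\})}{b-a}\,\nu(dr)\le\int_{(a,b)}\Big(1-\frac ar\Big)d\Phi(r)\le\Big(1-\frac ab\Big)\frac Rm .$$

If $\sqrt L\ge\Lambda$, then $m\ge\Lambda^2$ and we are done. Otherwise $t_0>0$, and the smallest geometric node is $t_0/e<s$. Hence $1-a/b\le L/m$, and the error is at most $RL/m^2\le R/\Lambda^2$. ∎

**Lemma 3.** *For every population and every $x'\in\mathbb R^D$, we have $\sum_i\omega_i\exp(-4\|x_i-x'\|^2/\varepsilon^2)\le1$.*

*Proof.* Put $e_i=\exp(-2\|x_i-x'\|^2/\varepsilon^2)$. Since $\|x_i-x_j\|^2\le2\|x_i-x'\|^2+2\|x_j-x'\|^2$, we have $K_{ij}\ge e_ie_j$. Therefore $\omega_ie_i^2\le e_i/\sum_je_j$. Sum over $i$. ∎

### A.3 The list of witnesses

Use Lemma 1 to sort the $\alpha$-elites with regrets in $(t_0,t_1]$ into $2k$ classes, according to a coordinate with $u_j=\pm1$ and its sign. We treat the class $u_1=1$. The others follow by permuting and negating rows.

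Write $A_1=a+g$ and condition on $A_2,\dots,A_k$. Sums over $j$ below run from $2$ to $k$. Put

$$H_j=B+h(g_j)+h(-g_j),\qquad H=\sum_jH_j,\qquad R(y)=B+h(y)+2H,$$

so that $|\langle A_j,x\rangle|\le H_j$ on $\mathcal K$. Let $Z=(\Lambda^{-1}\mathbb Z\cap[-2,2])^{k-1}$. For $y\in\mathbb R^D$ and $z\in Z$, define

$$q_{y,z}(x)=\langle a+y,x\rangle-\frac{\|x\|^2}2+\sum_j\Big(z_j\langle A_j,x\rangle-\frac{\langle A_j,x\rangle^2}{2H_j}\Big).$$

This function is $1$-strongly concave. Let $x_{y,z}(s)$ be its unique maximizer on $\mathcal K_s$, and let $F_{y,z}(s)$ be the maximum. Compactness and convexity of $\mathcal K$ make $F_{y,z}$ continuous and concave. It is nondecreasing, and it takes values in $[0,R(y)]$ because $q_{y,z}(0)=0$ and $q_{y,z}\le R(y)$ on $\mathcal K$.

Let $T_{y,z}$ be the nodes that Lemma 2 gives for $F_{y,z}$, and set

$$\mathcal L(y)=\{x_{y,z}(s):z\in Z,\ s\in T_{y,z}\},\qquad|\mathcal L(y)|\le M:=(5\Lambda)^k\min\{\sqrt L,\Lambda\}.$$

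The list does not depend on $g$. Its entries are Borel functions of $y,A_2,\dots,A_k$, since the nodes are given by explicit formulas and the maximizers are unique.

**Lemma 4.** *For every $g$, every embedding $x$ in the class $u_1=1$ and every $y\in\mathbb R^D$, some $x'\in\mathcal L(y)$ satisfies*

$$\|y-g-x'\|^2+\tfrac12\|x'-x\|^2\le\|y-g-x\|^2+9R(y)/\Lambda^2 .$$

*Proof.* Let $t$ be the regret of the elite, and let $p=\mathbf A^\top u=a+g+\sum_ju_jA_j$. Each number $u_j+\langle A_j,x\rangle/H_j$ lies in $[-2,2]$. Rounding it toward zero gives $z\in Z$ with

$$z_j=u_j+\langle A_j,x\rangle/H_j+\zeta_j,\qquad|\zeta_j|\le1/\Lambda .$$

Write $q$, $F$ and $R$ for $q_{y,z}$, $F_{y,z}$ and $R(y)$.

*Expansion around $x$.* For any $x'$, with $\Delta=x'-x$,

$$q(x')-q(x)=\langle p,\Delta\rangle+\Big[\langle y-g-x,\Delta\rangle-\frac{\|\Delta\|^2}2\Big]+\sum_j\Big(\zeta_j\langle A_j,\Delta\rangle-\frac{\langle A_j,\Delta\rangle^2}{2H_j}\Big).$$

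The square bracket equals $\frac12(\|y-g-x\|^2-\|y-g-x'\|^2)$. The $j$-th summand is at most $H_j\zeta_j^2/2$. Hence

$$\|y-g-x'\|^2\le\|y-g-x\|^2+2\langle p,x'-x\rangle-2\big(q(x')-q(x)\big)+H/\Lambda^2 .\tag{4}$$

*A random witness.* Since $\alpha\le1$, the number $s=t/(1+\alpha)$ lies in $[t_0/2,t_1]$. Take $\tau$ from Lemma 2 and put $X=x_{y,z}(\tau)\in\mathcal L(y)$. Expectations in the rest of this proof are over $\tau$ alone. By convexity $\mathbb EX\in\mathcal K_s$, so Lemma 1 gives

$$\mathbb E\langle p,X-x\rangle\le0.\tag{5}$$

Concavity and $F(0)\ge0$ give $F(s)\ge F(t)/(1+\alpha)\ge F(t)-R/\Lambda^2$. Together with Lemma 2, this yields

$$\mathbb E\,q(X)\ge F(t)-2R/\Lambda^2.\tag{6}$$

*The gain from strong concavity.* The midpoint $(x+\mathbb EX)/2$ lies in $\mathcal K_t$. Also $q(\mathbb EX)\ge\mathbb Eq(X)+\frac12\mathbb E\|X-\mathbb EX\|^2$. Therefore

$$F(t)\ge\frac{q(x)+q(\mathbb EX)}2+\frac{\|\mathbb EX-x\|^2}8\ge\frac{q(x)+\mathbb Eq(X)}2+\frac{\mathbb E\|X-x\|^2}8 .$$

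Combining this with Eq. 6 gives

$$2\big(\mathbb Eq(X)-q(x)\big)\ge\tfrac12\mathbb E\|X-x\|^2-8R/\Lambda^2.\tag{7}$$

Now put $x'=X$ in Eq. 4, take expectations, and use Eq. 5, Eq. 7 and $H\le R$. The claimed inequality holds on average, so it holds for some value of $X$. ∎

### A.4 Integration

Let $f_s$ be the density of $\mathcal N(0,s^2I_D)$, so that $f_{\varepsilon/4}(v)\propto\exp(-8\|v\|^2/\varepsilon^2)$. Multiply the inequality of Lemma 4 by $-8/\varepsilon^2$ and exponentiate. Since $\Lambda^2\varepsilon^2=B$, every $x$ in the class satisfies

$$f_{\varepsilon/4}(y-g-x)\le e^{72R(y)/B}\sum_{x'\in\mathcal L(y)}f_{\varepsilon/4}(y-g-x')\,e^{-4\|x-x'\|^2/\varepsilon^2}.$$

The left side integrates to $1$ over $y$. Take any population, multiply this inequality for $x=x_i$ by $\omega_i$, and sum over the members of the class. Lemma 3 gives

$$\sum_{i\text{ in the class}}\omega_i\le\int e^{72R(y)/B}\sum_{x'\in\mathcal L(y)}f_{\varepsilon/4}(y-g-x')\,dy.\tag{8}$$

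The right side no longer depends on the population.

We now average over $g$, recalling that neither $\mathcal L(y)$ nor $R(y)$ depends on it. With $\vartheta^2=1+\varepsilon^2/16$,

$$\mathbb E_gf_{\varepsilon/4}(y-g-x')=f_\vartheta(y-x')\le f_\vartheta(y)\,e^{\langle y,x'\rangle/\vartheta^2}\le f_\vartheta(y)\,e^{h(y)/\vartheta^2}.$$

Because $\varepsilon^2\le B$ and $B\ge1$, we have $1\le\vartheta\le2B$. Substitute $y=\vartheta g'$ with $g'$ standard Gaussian. The conditional expectation of the right side of Eq. 8 is at most

$$Me^{72+144H/B}\ \mathbb E\exp\Big(\Big(\frac{72\vartheta}B+\frac1\vartheta\Big)h(g')\Big)\le Me^{72+144H/B}\ \mathbb Ee^{145h(g')}\le C_1Me^{144H/B},$$

where $C_1$ is absolute by Eq. 3. The $H_j$ are independent. By Cauchy–Schwarz and Eq. 3,

$$\mathbb Ee^{144H_j/B}\le e^{144}\,\mathbb Ee^{288h(g_j)}\le C_2$$

for an absolute $C_2$. Adding the $2k$ classes gives $\mathbb E[\mathrm{Cap}_\varepsilon]\le2kC_1C_2^{k-1}M$, which proves Theorem 1. ∎

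## B Proofs of Corollary 1 and the width bound

**Separated elites.** Dividing $\varepsilon$ by $s\ge1$ multiplies $Q$ by at most $s^{k+1}$. Suppose $P_\varepsilon\ge n$, and choose $\lceil n\rceil$ separated elites. At resolution $\varepsilon/\sqrt{\log n}$ their off-diagonal similarities are at most $1/n$, so their diversity is at least $n/2$. Theorem 1 and Markov's inequality give Eq. 2.

**Vendi Score.** We interpret logarithms of empty counts and suprema as $0$. Put $\ell=\log Q$, so that $\ell\ge2k\ge k+1$. For $s\ge0$, Eq. 2 gives

$$\Pr[\log P_\varepsilon\ge\ell+s]\le2(\ell+s)^{(k+1)/2}e^{-s}\le2\ell^{(k+1)/2}e^{-s/2}.$$

Integrating yields $\mathbb E\log P_\varepsilon\le\ell+(k+1)\log\ell+4$. At the resolutions $\varepsilon_j=2^{-j}\varepsilon/\sqrt\ell$, for $j\ge0$, the same bound gives

$$\mathbb E\log P_{\varepsilon_j}\le\ell+(k+1)(2j+3\log\ell)+4.\tag{9}$$

Fix a population of size $n$, and write $K_{ii'}=\langle v_i,v_{i'}\rangle$ with unit vectors $v_i$. The matrices $K/n$ and $\frac1n\sum_iv_iv_i^\top$ have the same nonzero eigenvalues. Let $I$ be a random index distributed according to these eigenvalues in decreasing order. Then $\log\mathrm{VS}_\varepsilon$ is the entropy of $I$.

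A maximal $\varepsilon_j$-separated subpopulation has at most $P_{\varepsilon_j}$ members. Each $v_i$ has squared projection at least $e^{-2\varepsilon_j^2/\varepsilon^2}$ on the span of their vectors. The variational principle for eigenvalues then gives

$$\Pr[I>P_{\varepsilon_j}]\le2\cdot4^{-j}/\ell\le4^{-j}.$$

Let $U$ be the least $j$ with $I\le P_{\varepsilon_j}$. Then $\mathbb EU\le4/3$, so the entropy of $U$ is at most $(1+\mathbb EU)\log2\le2$. Conditioning on $U$ gives

$$\log\mathrm{VS}_\varepsilon\le2+\log P_{\varepsilon_0}+\sum_{j\ge1}\frac{8\cdot4^{-j}}\ell\log P_{\varepsilon_j}.$$

The right side does not depend on the population. By Eq. 9, its expectation is at most $\ell+O(k\log\ell)$. ∎

**Width of random Fourier features.** Let $\Xi$ have rows $\sqrt{2/D}\,\xi_i^\top$. Cosine is $1$-Lipschitz, so $\|\phi(v)-\phi(v')\|\le\|\Xi(v-v')\|$. By the Sudakov–Fernique inequality, a centered Gaussian process with smaller mean squared increments has a smaller expected supremum (Vershynin, 2018). Hence

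$$w\le\mathbb E_g\sup_v\langle g,\phi(v)\rangle\le\mathbb E_g\sup_v\langle g,\Xi v\rangle\le r\|\Xi\|_F ,$$

and $\mathbb E\|\Xi\|_F^2=2d/\sigma^2$. ∎

## C Proof of Theorem 2

### C.1 One-state MDPs

With one state, a policy is a distribution over actions. Its embedding and regret are the averages of the features $\phi_i$ and regrets $\mathrm{reg}_i$ of the actions.

Place finitely many actions far apart on a line and take $D$ large. By the law of large numbers, the Gram matrix of the features in Eq. 1 is then as close to the identity as we wish, with probability close to $1$. Fix features for which:

- the Gram matrix lies between $\frac12I$ and $2I$;
- the vectors $g_i=\mathbf G\phi_i$ are jointly within total variation distance $1/200$ of independent $\mathcal N(0,I_k)$ vectors.

It now suffices to prove each claim with probability $1/32$ for independent $g_i$. By Sudakov–Fernique, $w^2$ is of the order of the logarithm of the number of actions.

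Call action $i$ *supported* if it maximizes $\langle\lambda,\mathbf A\phi_j\rangle-\mathrm{reg}_j$ over $j$ for some $\lambda\in\mathbb R^k$.

**Lemma 5.** *Suppose the points $\mathbf A\phi_j$ affinely span $\mathbb R^k$, all regrets are at most $t_1$, and $V\ge1$ actions with regret above $2t_0$ are supported. If $\varepsilon\le c/\sqrt{\log(2V)}$, then some population of elites with regrets in $(t_0,t_1]$ has both $\mathrm{Div}_\varepsilon$ and $\mathrm{VS}_\varepsilon$ at least $cV\varepsilon^{-k}$.*

*Proof.* Each of the $V$ actions lies on the lower convex envelope of the points $(\mathbf A\phi_j,\mathrm{reg}_j)$. It therefore shares a facet of this envelope with $k$ other actions, and all mixtures of these $k+1$ actions are elites.

Form a cluster from the mixtures that give each of the $k$ other actions a weight in $\varepsilon\mathbb Z\cap[0,1/(4k)]$. The cluster has between $(4k\varepsilon)^{-k}$ and $\varepsilon^{-k}$ members, all with regrets in $(t_0,t_1]$. Take the union of the $V$ clusters.

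Within a cluster, each row of $K$ sums to at most $(\sum_{n\in\mathbb Z}e^{-n^2/2})^k\le3^k$. An action has weight at least $3/4$ in its own cluster and at most $1/4$ in any other, so different clusters are at squared distance at least $1/8$. They add at most $V\varepsilon^{-k}e^{-1/(8\varepsilon^2)}\le1$ to each row sum. Finally, both $\mathrm{Div}_\varepsilon$ and $\mathrm{VS}_\varepsilon$ are at least the population size divided by the largest row sum. For the Vendi Score this holds because that row sum bounds the largest eigenvalue of $K$. ∎

The spanning condition holds almost surely in (a) and (b).

### C.2 Part (a)

Let $\theta=(L-1)/\log N$, so that $4/\log N\le\theta\le1$. Give action $i\in\{0,\dots,N\}$ regret $i^\theta$. Take $\mathbf A=\mathbf G$ and $(t_0,t_1]=(1,N^\theta]$.

Let $f$ be the standard normal density. For $\sqrt N\le i\le N$, define $r_i>0$ by

$$\frac{f(r_i)}{r_i}=\frac{\sqrt\theta}{20\,i}.$$

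For large $N$ we have $r_i^2\ge\frac12\log N$, and hence $\theta r_i^2\ge2$.

Condition on a value of $g_i$ with $\|g_i\|\ge r_i$. Put $v=g_i/\|g_i\|$ and $\lambda=\theta i^\theta r_iv$. Then $\lambda$ supports action $i$ provided that, for all $j\ne i$,

$$\langle v,g_j\rangle\le r_i+\frac{d_j}{r_i},\qquad d_j:=\frac{(j/i)^\theta-1}\theta .$$

Each threshold is at least $r_i/2$, because $d_j\ge-1/\theta$. The condition for $j=0$ thus fails with probability $o(1)$. By the normal tail bound $f(s)/s$, the condition for $j\ge1$ fails with probability at most $2e^{-d_j}f(r_i)/r_i$. Comparison with an integral and Stirling's formula give

$$\sum_{j\ge1}e^{-d_j}\le i\int_0^\infty e^{(1-s^\theta)/\theta}\,ds=i\,(e\theta)^{1/\theta}\,\Gamma(1+1/\theta)\le\frac{3i}{\sqrt\theta}.$$

The total failure probability is therefore at most $0.3+o(1)\le1/2$.

Let $Y$ count the $i\in[\sqrt N,N]$ with $\|g_i\|\ge r_i$, and let $Y'\le Y$ count those that are also supported. For $r\ge1$ we have $\Pr[\|g_i\|\ge r]\ge c\,r^{k-2}f(r)$. Hence

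$$\mu:=\mathbb EY\ge c\,(\log N)^{(k-1)/2}\sum_{\sqrt N\le i\le N}\frac{\sqrt\theta}i\ge c\,(\log N)^{k/2}\sqrt L .$$

We showed that $\mathbb EY'\ge\mu/2$. Since $Y$ is a sum of independent indicators, $\mathbb E[Y'^2]\le\mu^2+\mu\le2\mu^2$. The Paley–Zygmund inequality gives $\Pr[Y'\ge\mu/4]\ge1/32$.

On this event, apply Lemma 5 to $V=\lceil c(\log N)^{k/2}\sqrt L\rceil$ of these actions, noting that $\log(2V)=O(\log\log N)$. Since $\Lambda\asymp\sqrt{\log N}/\varepsilon$, the capacity is at least $c\Lambda^k\sqrt L$. ∎

### C.3 Part (b)

Index the actions by $a\in\{0,\frac1m,\dots,1\}^k$ and give action $a$ regret $\|a\|^2$. The features are linearly independent, so we can choose $\mathbf A_0$ with $\mathbf A_0\phi_a=a$. Then $W=1$. Take $(t_0,t_1]=(1/9,k]$.

For $\lambda=2a$, the score of action $a$ exceeds that of any other action $a'$ by

$$\|a-a'\|^2+2\eta\langle a,g_a-g_{a'}\rangle\ge m^{-2}-4\eta\sqrt k\max_{a''}\|g_{a''}\| .$$

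With probability at least $1/2$ the maximum is $O(\sqrt{\log m})$, and then every action is supported. At least $m^k/2$ actions have regret at least $1/4$. Lemma 5 completes the proof. ∎

### C.4 Part (c)

Let action $0$ have regret $0$ and actions $1,\dots,N$ have regret $1$. Take $\mathbf A=\mathbf G$ and $(t_0,t_1]=(1/2,1]$. Define $r$ by $N\Pr[g_1>r]=1/10$, so that $r\asymp w$. Set

$$\alpha=(\log r)^2/r^2,\qquad\varepsilon=1/\log r .$$

Then $\Lambda\asymp r\log r$ and $\alpha\asymp(\log\Lambda)^4/\Lambda^2$.

With probability at least $0.45$, we have $g_0\le0$ and $g_j\le r$ for all $j$. A policy of regret $t$ then satisfies $\mathbf A\psi^\pi\le tr$. Hence every action with $g_i\ge r/(1+\alpha)$ is an $\alpha$-elite.

The function $s\mapsto e^{s^2/2}\Pr[g_1>s]$ is decreasing, and $1-(1+\alpha)^{-2}\ge3\alpha/4$ for $\alpha\le1$. The number of $i\ge1$ with $g_i\ge r/(1+\alpha)$ is therefore binomial with mean at least $\frac1{10}e^{3(\log r)^2/8}$. By Chebyshev's inequality, it exceeds $V=\lfloor e^{(\log r)^2/4}\rfloor$ with probability $1-o(1)$.

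Distinct actions have similarity at most $e^{-(\log r)^2}\le1/V$. So $V$ of these actions have diversity at least $V/2\ge\Lambda^{c\log\Lambda}$. ∎
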